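# Recovering Query Communities by Counting Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jagabathula, Mishra and Gollapudi model groups of related search queries as overlapping cliques whose edges are deleted at random. Their main theorem says when the cliques are recovered by densifying the observed graph and then clustering it. We give a simpler proof, in which each test made by the algorithm reduces to a count of independent edges. The only outside result used is Hoeffding's inequality. The recovery condition is unchanged, and one of the two terms in the failure probability is no longer needed.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** query communities, densification, overlapping cliques

## 1. INTRODUCTION

A search log reveals only some of the relationships between queries. Suppose that the queries about cars form one clique, the queries about wild cats form another, and {jaguar} lies in both. Joining queries with many common neighbors restores lost edges within each clique, but it also links cars to cats. The main theorem of Jagabathula, Mishra and Gollapudi [3, Theorem 2] gives a condition under which the cliques can be recovered after this densification.

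Their proof has four layers. It bounds ratios of random variables, applies that bound to Dice coefficients, estimates three cluster parameters $\alpha,\beta,\rho$ in an auxiliary random graph, and invokes the clustering theorem of [4].

**Contributions:** We prove the theorem by checking two counts. A vertex inside a clique has many neighbors in it, and a vertex outside has few neighbors in common with one fixed member. The ratio lemma, the separate estimates of $\alpha$ and $\rho$, and the clustering theorem all drop out. One probabilistic lemma remains, comparing the densified graph with graphs whose edges are independent.

Two deterministic averaging lemmas bound the means of the counts. They also replace two steps of [3] that do not hold in general, so we need no added hypothesis. All error terms are kept.

## 2. RELATED WORK

**Query Communities:** The model, the algorithm and both theorems come from [3], which contains the only earlier proof we know. That proof drops some terms in $\varepsilon$, treats the densified edges as independent, and uses two bounds that can fail.

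First, its lower bound $r$ on the probability of an edge within a clique is also used as an upper bound. Second, it assumes that non-adjacent vertices have at most $fK$ common neighbors, where $fK$ bounds the overlap of two cliques. In a ring of four cliques, vertices in opposite overlaps have $2fK$. Our Lemmas 2 and 3, respectively, take the place of these steps.

**Clustering:** The clustering step is due to Mishra, Schreiber, Stanton and Tarjan [4]. So is the idea of recognizing a cluster by counting neighbors shared with one member, and we reprove the three lines of it that we need. Arora et al. [1] recover overlapping communities in a broader model by different algorithms. Parthasarathy et al. [5] analyze the related Jaccard index under random edge deletions and insertions. The devices we use (coupling through uniform variables, clearing a denominator, a tangent line bound, and charging) are standard.

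## 3. QUERY COMMUNITY

**The Relationship Graph:** Let $G$ be a finite graph with a loop at every vertex. Thus $v$ lies in its own neighborhood $\Gamma(v)$, and $\deg v=|\Gamma(v)|$. Write $\Gamma(C)=\bigcup_{v\in C}\Gamma(v)$. A community is a maximal set of pairwise related queries, so *clique* always means maximal clique. A vertex is *private* if it lies in just one clique, and *shared* otherwise.

As in [3], every clique has $K$ vertices, at least one of them private, and $G$ is an $(f,d,h)$ *graph* with $0<f<1$. That is, for all vertices $v$ and cliques $C\ne C'$,
$$|C\cap C'|\le fK,\qquad \deg v\le dK,\qquad |\Gamma(C)\setminus C|\le hK.$$

**Random Deletion Model:** The observed graph $\hat G$ keeps all loops, and keeps each other edge independently with probability $p$. Its neighborhoods are written $\hat\Gamma$.

**The Recovery Algorithm:** A set $S$ is an $(\alpha,\beta)$-*cluster* if each of its vertices has at least $\beta|S|$ neighbors in $S$ and each other vertex has at most $\alpha|S|$. The algorithm takes $\hat G$, $K$ and $\alpha<\beta$.

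1. *Densify.* Add each missing pair $uv$ independently, with probability equal to its Dice coefficient
$$\hat D(uv)=\frac{2|\hat\Gamma(u)\cap\hat\Gamma(v)|}{|\hat\Gamma(u)|+|\hat\Gamma(v)|}.$$
Call the result $\tilde G$, with neighborhoods $\tilde\Gamma$.
2. *Cluster.* For each vertex $c$, collect the vertices $v$ within distance two of $c$ that satisfy $|\tilde\Gamma(v)\cap\tilde\Gamma(c)|\ge(2\beta-1)K$. Output this set if it is an $(\alpha,\beta)$-cluster.

## 4. ANALYTIC EVALUATION OF THE PROCEDURE

Throughout, $\varepsilon>0$ and the factors in the denominators below are positive. The inputs $\alpha,\beta$ are chosen in the proofs and depend only on the numerical parameters. We begin with clustering alone.

**Theorem 1.** *If $p>1/(2-f-3\varepsilon)$, then clustering $\hat G$ outputs any given clique with probability at least $1-(h+1)K\exp(-2\varepsilon^2p^2K)$.*

Since $p>1/2$, this implies Theorem 1 of [3]. The main theorem adds the densification step.

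**Theorem 2.** *Suppose that*
$$p>\frac1{(1+\Delta)(2-f-3\varepsilon)},\qquad \Delta=\frac{1-p}{d}-\frac{f(1-f+h)}{2-f}.\tag{1}$$
*Then densifying and clustering outputs any given clique with probability at least $1-\delta_0$, where*
$$\delta_0=2(h+1)K^2\exp(-\varepsilon^2Kfp^2/3).$$
*Hence the expected fraction of cliques recovered is at least $1-\delta_0$.*

The statement in [3] has the same hypothesis and the larger error $\delta=\delta_0+(h+1)K\exp(-\varepsilon^2Kt/3)$. There $t=\min\{fr+(1-f)w,hw\}$, with $r=p+(1-p)p/d$ and $w=fp$. Both theorems are proved in the appendix.

*Remark.* The text and proofs of [3] use the Dice coefficient, as we do. Its pseudocode prints the Jaccard index, for which the theorem is false. Take two cliques sharing $fK$ vertices, with $f=\varepsilon=0.001$, $d=2$, $h=1$ and $p=0.39$, so that (1) holds. Let $K\to\infty$. The Jaccard index of a shared and a private vertex tends to $p/(3-f-p)<0.15$. With high probability, a given shared vertex then has fewer than $0.49K$ neighbors in either clique, forcing $\beta<1/2$, and $\hat G$ has diameter two. Step 2 therefore collects the whole graph.

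## 5. CONCLUSIONS & FUTURE WORK

The guarantee for densification follows from two edge counts, because the Dice coefficients need to be favorable only on average. Condition (1) is sufficient, and we leave open the exact range of $p$ in which the algorithm succeeds.

## 6. REFERENCES

[1] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: Toward a rigorous approach. arXiv:1112.1831, 2011.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

[3] S. Jagabathula, N. Mishra, and S. Gollapudi. Shopping for products you don't know you need. In *WSDM*, 2011.

[4] N. Mishra, R. Schreiber, I. Stanton, and R. Tarjan. Finding strongly knit clusters in social networks. *Internet Mathematics*, 5(1–2):155–174, 2008.

[5] S. Parthasarathy, D. Sivakoff, M. Tian, and Y. Wang. A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475, 2017.

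## APPENDIX

## A. NOTATION AND BASIC FACTS

Put $s=1-p$, $n=(1+h)K$ and $\theta=2/(3-f)$. All degrees in $G$ lie between $K$ and $n$. The neighborhood of a private vertex is its clique, and a shared vertex has degree at least $(2-f)K$. A vertex outside a clique has at most $fK$ neighbors in it, since the vertex and those neighbors lie together in another clique.

Define
$$D(uv)=\frac{2\max\{|\Gamma(u)\cap\Gamma(v)|,\ fK\}}{\deg u+\deg v}\le1.$$
For a private vertex $z$, the facts above give
$$D(zx)\le\begin{cases}f&\text{if }x\notin\Gamma(z),\\ \theta&\text{if $x$ is shared},\\ \theta f&\text{if both hold.}\end{cases}\tag{2}$$

Give the pairs $e$ independent uniform labels $\omega_e\in[0,1]$, independent of $\hat G$. Generate $\tilde G$ by adding to $\hat G$ the pairs with $\omega_e<\hat D(e)$. Let $G_\tau$ be obtained by adding instead the pairs with $\omega_e<(p+\tau)D(e)$. The edges of $G_\tau$ are independent.

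*Hoeffding's inequality* [2, Theorem 2]. Let $Y$ be a sum of independent variables confined to intervals of lengths $\ell_i$. For $t\ge0$, each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $\exp(-2t^2/\sum\ell_i^2)$.

## B. PROOFS OF THEOREMS

Fix a clique $C$ and a private vertex $c\in C$. We state three lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 1.** *Let $\tau>0$. Any pair lies in $\tilde G\setminus G_\tau$ with probability at most $\exp(-2p^2\tau^2fK)$. Any edge of $G$ lies in $G_{-\tau}\setminus\tilde G$ with probability at most $\exp(8\tau-2p^2\tau^2K)$.*

**Lemma 2.** *Let $fh\le(1-f)^2$ and $u\in C$. The average of $D(ux)$ over $x\in C$ is at least $\lambda=\frac12\left(\frac{2-f}{d}+f\theta\right)$.*

**Lemma 3.** *Let $fh\le(1-f)^2$, $v\notin C$ and $A=\Gamma(v)\cap C$. For each $x\in\Gamma(C)\setminus A$ one can choose a non-edge $e_x\in\{xc,xv\}$ of $G$ so that the average of $D(e_x)$ is at most $f$.*

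For both theorems we choose $\beta>1/2$ and $\alpha=(\lceil\beta K\rceil-1)/K$, and verify two properties of the graph being clustered:

**(a)** Every $u\in C$ has at least $\beta K$ neighbors in $C$.

**(b)** Every $v\notin C$ has fewer than $(2\beta-1)K$ neighbors in common with $c$.

These suffice. By (a), each $u\in C$ shares at least $(2\beta-1)K>0$ neighbors with $c$, so by (b) the set collected at $c$ is exactly $C$. Since $c$ misses at most $(1-\beta)K$ vertices of $C$, (b) also shows that each $v\notin C$ has fewer than $\beta K$ neighbors in $C$. So $C$ is output.

*Proof of Theorem 1.* Take $\beta=(1-\varepsilon)p$, so that $2\beta-1>fp+\varepsilon p$. The expected number of $\hat G$-neighbors in $C$ is at least $pK$ for a vertex inside $C$, and at most $fpK$ for a vertex outside. As $\hat\Gamma(c)\subseteq C$, a failure of (a) or (b) requires a one-sided deviation of $\varepsilon pK$ at one of the at most $n$ vertices of $\Gamma(C)$. By Hoeffding's inequality, each has probability at most $\exp(-2\varepsilon^2p^2K)$. □

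*Proof of Theorem 2.* **Parameters.** Condition (1) implies
$$(2-f)p(1+s/d)-pf(1-f+h)>1+\frac{3\varepsilon}{2-f}.\tag{3}$$
It also gives $f+3\varepsilon<1$, because $p(1+\Delta)\le p(1+s)\le1$.

We may assume $fh\le(1-f)^2$. Indeed, if $d<2-f$, the cliques are disjoint and we may replace $h$ by $0$. Otherwise (3) gives $f(1-f+h)<2-f+s-1/p\le1-f$.

Write $\delta_0=2nKe^{-L}$ with $L=\varepsilon^2Kfp^2/3$. We may assume $\delta_0<1$, so $e^L>2K^2$ and $\varepsilon^2fK>2$. Thus $fK$ and $(1-f)K$ both exceed $2$. Since $n\le K/f-(1-f)K$, we get $n+2\le K/f\le K^2$.

Set
$$\gamma=\frac{\varepsilon\sqrt f}2,\qquad \eta=\frac{7\varepsilon}{12},\qquad \sigma=pf(2-f+h+s\theta),\qquad 2\beta-1=\sigma+2\eta.$$
The left side of (3) equals $2p(1+s\lambda)-\sigma$. From $\sqrt f\le\frac13+\frac{3f}4$ we get $2\gamma+2\eta\le\frac34\varepsilon(2+f)\le\frac{3\varepsilon}{2-f}$. Hence
$$\beta+\gamma<p(1+s\lambda)\le1.\tag{4}$$

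**Property (a).** Let $u\in C$. By Lemma 2 and (4), its expected number of $G_{-\gamma}$-neighbors in $C$ is at least
$$(p+sp\lambda-s\gamma)K\ge(\beta+p\gamma)K.$$
By Hoeffding's inequality, the number is below $\beta K$ with probability at most $\exp(-2p^2\gamma^2K)=e^{-3L/2}$. By Lemma 1 and $\gamma<1/6$, each pair in $C$ lies in $G_{-\gamma}\setminus\tilde G$ with probability at most $4e^{-3L/2}$. So (a) fails with probability at most
$$\left(K+4\tbinom K2\right)e^{-3L/2}\le\delta_0e^{-L/2}\le\delta_0/2.$$

**Property (b).** The ends of an edge of $\tilde G$ are within distance two in $G$. Thus $\tilde\Gamma(c)\subseteq\Gamma(C)$, at most $n^3$ pairs touching $\Gamma(C)$ can be edges of $\tilde G$, and at most $n^3$ vertices $v$ can violate (b). By Lemma 1 and $\eta^2\ge\varepsilon^2/3$, all edges of $\tilde G$ touching $\Gamma(C)$ lie in $G_\eta$, except with probability at most $n^3e^{-2L}$.

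Fix $v\notin C$ and take the pairs $e_x$ of Lemma 3. For $x\in A$ put $e_x=xc$. Such an $x$ is shared, so $D(e_x)\le\theta$. Let $Z$ count the $x\in\Gamma(C)$ with $e_x\in G_\eta$. Outside the exceptional event above, $Z$ counts every common $\tilde G$-neighbor of $c$ and $v$. Since $|A|\le fK$ and $f(2-f+h)\le1$,
$$\mathbb EZ\le|A|(p+\eta+sp\theta)+(n-|A|)(p+\eta)f\le(\sigma+\eta)K.$$
The pairs $e_x$ are distinct except possibly for $e_c=e_v$, which we treat as one variable of range $2$. Hoeffding's inequality gives
$$\Pr[Z\ge(2\beta-1)K]\le\exp\left(-\frac{2\eta^2K^2}{n+2}\right)\le e^{-2L}.$$
So (b) fails with probability at most $2n^3e^{-2L}\le\delta_0^2/2\le\delta_0/2$. □

*Proof of Lemma 1.* For a pair $uv$ with $u\ne v$, put $I=|\Gamma(u)\cap\Gamma(v)|$, $J=\max\{I,fK\}$ and $M=\deg u+\deg v$. Let $\mu=2(p\pm\tau)J/M$, with the plus sign for the first claim. Both events require $uv\notin\hat G$. The first also requires $\hat D(uv)>\mu$, and the second $\hat D(uv)<\mu$, so we may assume $0\le\mu\le1$.

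Let $a_x$ and $b_x$ indicate that $ux$ and $vx$ are in $\hat G$. When $uv\notin\hat G$, clearing the denominator shows that $\hat D(uv)-\mu$ has the sign of
$$Y=-2\mu+\sum_{x\ne u,v}\bigl(2a_xb_x-\mu(a_x+b_x)\bigr).$$
The summands are independent. At most $I$ have range $2-\mu$, at most $M-2I$ have range $\mu$, and the rest vanish. Since $M\mu\le 2(p+\tau)J$, for $\tau\le1$ the squared ranges sum to at most
$$4I(1-\mu)+M\mu^2\le4J.$$
(This is the only case used above. If $\tau>1$, the second event is empty, and the first is treated at the end.)

Directly, $\mathbb EY=2p^2I-p\mu M-2b$, where $b=2p^2-2p\mu+\mu$ if $uv\in G$ and $b=s\mu$ otherwise. In both cases $0\le b\le2$.

For the first claim, $\mathbb EY\le-2p\tau J$, so $\Pr[Y>0]\le\exp(-2p^2\tau^2J)$. For the second, $I=J\ge K$ and $\mathbb EY\ge2p\tau J-4$. Using $\max\{t-4,0\}^2\ge t^2-8t$, we get $\Pr[Y<0]\le\exp(8\tau-2p^2\tau^2J)$.

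For the first claim with $\tau>1$, note that $M\ge2J$. Discard non-positive summands, and scale one down if necessary, until $M$ is replaced by $M'=\min\{M,4J/\mu\}$ in the two estimates. This proves the claim with $\min\{\tau,2-p\}$ in place of $\tau$. We assert and use Lemma 1 as stated only for $0<\tau\le1$. □

*Proof of Lemma 2.* If $C$ has no shared vertex, the average is $1\ge\lambda$. Otherwise let $yK$ be the largest degree in $C$. Then $y\le d$ and $2-f\le y\le1+h\le1/f$. For $x\in C$ of degree $XK$,
$$2D(ux)\ge\frac4{y+X}\ge\frac{3y-X}{y^2}.$$
At most $fK\cdot hK$ edges leave $C$, so the average of $X$ is at most $1+(1-f)^2$. The average of $2D(ux)$ is therefore at least $(2-f)/y+f\theta\ge2\lambda$, provided that
$$P(y)=(1+f)y-1-(1-f)^2-f\theta y^2\ge0.$$
This holds because $P$ is concave and
$$P(2-f)=\frac{f(1-f)}{3-f}\ge0,\qquad P(1/f)=\frac{1-f}{f(3-f)}-(1-f)^2\ge0.\qquad\square$$

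*Proof of Lemma 3.* Let $B=\Gamma(C)\setminus C$. Start with $e_x=xv$ on $C\setminus A$ and $e_x=xc$ on $B$. By (2), $D(e_x)\le f$ on $B$. Call $u\in C\setminus A$ *heavy* if $D(uv)>f$. We may assume that there is a heavy vertex. For each heavy $u$, the vertices $u$ and $v$ are both shared and have $I>fK$ common neighbors.

*First, $f\le1/3$.* Take a heavy $u$ and a common neighbor $x$ of $u$ and $v$. Choose distinct cliques $Q\ni u,x$, $Q_1\ni u$ and $Q_2\ni x,v$. We claim that $|(Q_1\cup Q_2)\setminus Q|\ge2(1-f)K$. This is clear if $Q_1$ and $Q_2$ are disjoint outside $Q$. Otherwise a vertex outside $Q$ is adjacent to all of $(Q_1\cup Q_2)\cap Q$, so this set has at most $fK$ vertices, while $|Q_1\cup Q_2|\ge(2-f)K$. As $Q_1$ and $Q_2$ both meet $Q$, we get $h\ge2(1-f)$. Thus $f\le1/3$ and $\theta\le3/4$.

*Second, each $x\in B$ with a heavy neighbor saves $f/4$.* If $x$ is shared, then $D(xc)\le\theta f\le3f/4$. If $x$ is private, its clique contains a heavy vertex and so omits $v$. In that case switch to $e_x=xv$, for which (2) gives the same bound.

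*Third, these savings pay for the heavy vertices.* Let $u$ be heavy, with degree $yK$. Each of $u,v$ lies in two cliques that omit the other. Their union has at least $(2-f)K$ vertices, of which at most $2fK$ are common neighbors. So both degrees are at least $I+(2-3f)K$, and
$$D(uv)\le\frac{I}{I+(2-3f)K}\le1-\frac{2-3f}{y}.$$
By the AM–GM inequality,
$$D(uv)-\frac{y-1}4\le\frac54-\sqrt{2-3f}\le f.$$
The last step is equivalent to $f^2+f/2\le7/16$, which holds for $f\le1/3$. Thus the excess $D(uv)-f$ is covered by charging $1/(4K)$ to each of the $(y-1)K$ neighbors of $u$ in $B$. A vertex of $B$ has at most $fK$ neighbors in $C$, so it is charged at most the $f/4$ that it saved. □
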